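# A SHORT PROOF OF TSENG'S ERROR BOUNDS FOR REGULARIZED COMPLEMENTARITY PROBLEMS, WITH ONE CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng's main result on regularized complementarity problems concerns a convergent sequence of solutions obtained by adding a small multiple of a separable mapping that may be infinite on the boundary. Under various monotonicity, analyticity or affinity assumptions, it characterizes the limit and bounds the error. We give a short proof. In particular, we replace the multiscale expansion and double induction of its longest part by one projection inequality, which also makes the bounds explicit. One assertion of the original result is false as stated. We give a counterexample and prove that assertion under a hypothesis that the original argument uses. All other assertions are proved in full.

**Keywords:** Regularization, complementarity problem, barrier mapping, error bound

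**AMS subject classification:** 90C31, 90C33

## 1 Introduction

Let $F:\Re^n_+\to\Re^n$ be continuous, and let $\Sigma$ be the solution set of the complementarity problem

$$x\ge0,\quad F(x)\ge0,\quad F(x)^Tx=0. \tag{1}$$

For $\epsilon>0$, its regularization by a mapping $G$ asks for $x^\epsilon$ with

$$x^\epsilon\ge0,\quad F(x^\epsilon)+\epsilon G(x^\epsilon)\ge0,\quad (F(x^\epsilon)+\epsilon G(x^\epsilon))^Tx^\epsilon=0. \tag{2}$$

Throughout, $G$ is separable:

$$G(x)=[G_j(x_j)]_{j=1}^n,\quad G_j\text{ continuous on }(0,\infty),\quad G_j(0):=\lim_{t\downarrow0}G_j(t)\in[-\infty,\infty). \tag{3}$$

This covers Tikhonov regularization ($G_j(t)=t$), the logarithmic barrier ($G_j(t)=-1/t$) and the entropy ($G_j(t)=\ln t+1$). We assume that $x^\epsilon$ converges along a sequence, and ask which solution is selected and how fast.

For monotone problems with a strictly complementary solution, McLinden [8] identified the limit under the logarithmic barrier. Rates for linear programs were found by Cominetti and San Martín [2] and by Tseng [10]. The closest work is Tseng's paper [11], whose main result, Proposition 3, treats general $G$ of the form (3) without strict complementarity. We know of no proof other than the one given there. Its longest part, (c4), expands a perturbation vector in $n$ successively smaller scales. It then runs an induction over the scales inside an induction over index sets, with repeated passage to subsequences. Part (c3) needs three separate arguments by contradiction.

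We avoid these constructions by two observations.

* In (c3), the natural residual $\min\{x^\epsilon,F(x^\epsilon)\}$ can be estimated one coordinate at a time. The bound then follows from Hoffman's lemma.
* In (c4), the active equations read $Az+b=-\epsilon v$, where $A$ is positive semidefinite and $v$ is a subvector of $G(x^\epsilon)$. The null-space component of $v$ is determined by $b/\epsilon$, while the component of $z$ orthogonal to the null space is $O(\|Az\|)$. The resulting estimate of $z^Tv$ gives every bound in (c4), and also the bound in (c2).

The new proof removes a convexity assumption from (c3) and fixes its index set $K$. In (c4) it gives formulas for the rates and needs only finitely many subsequences. The first assertion of [11, Proposition 3(c2)] is false as stated, so we prove a corrected version (see Note 1 and Example 1). Our arguments for (a) and (c1), which were already short, are essentially Tseng's. Our two lemmas are known facts, and we include their proofs.

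We follow the notation of [11]. Thus $N:=\{1,\dots,n\}$ and $I^c:=N\setminus I$. Subvectors and submatrices are written $x_I$ and $M_{IJ}$, and $(x_I,0)$ is $x_I$ extended by zeros. Norms are Euclidean unless marked, and $\min$ and $\max$ act componentwise. Positive semidefinite matrices need not be symmetric. We put

$$\mathrm{VI}(S,F):=\{x\in S: F(x)^T(y-x)\ge0\ \ \forall y\in S\},$$

with the convention $(-\infty)\cdot0=0$. A mapping $F$ is pseudo-monotone on $\Re^n_+$ if, for $x,y\ge0$, $F(y)^T(x-y)\ge0$ implies $F(x)^T(x-y)\ge0$. In that case $\Sigma$ is convex [1, page 121]. "Analytic" means analytic on an open set containing $\Re^n_+$, and "affine" means $F(x)=Mx+q$.

## 2 Error Bounds via the Residual and a Projection

We use two classical inequalities, on which [11] also rests.

* **Hoffman [4].** If $\Pi=\{y:Ay\le a\}\neq\emptyset$, there is $\tau>0$ with $\mathrm{dist}(x,\Pi)\le\tau\|\max\{Ax-a,0\}\|$ for all $x$.
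* **Łojasiewicz [5].** If $f$ is real analytic on $\Re^m$ with zero set $Z\ne\emptyset$, then for each compact set there are $\tau,\gamma>0$ with $\mathrm{dist}(w,Z)\le\tau|f(w)|^\gamma$ on that set.

They give a local bound in terms of $R(x):=\|\min\{x,F(x)\}\|$. The affine case goes back to Robinson [9] and Luo and Tseng [7], and the analytic case to Luo and Pang [6].

**Lemma 1** *Let $\bar x\in\Sigma$, and let $\bar\Sigma$ be the path-connected component of $\Sigma$ containing $\bar x$. There are $\tau,\gamma>0$ such that, for all $x\ge0$ near $\bar x$, we have $\mathrm{dist}(x,\bar\Sigma)\le\tau R(x)$ if $F$ is affine, and $\mathrm{dist}(x,\Sigma)\le\tau R(x)^\gamma$ if $F$ is analytic.*

**Proof.** Let $F$ be affine, and put $S:=\{j:F(x)_j\le x_j\}$. The point $x$ violates each constraint of the polyhedron

$$\{y\ge0:\ F(y)\ge0,\ F(y)_S=0,\ y_{S^c}=0\}\subset\Sigma$$

by at most $R(x)$. For $x$ near $\bar x$ this polyhedron contains $\bar x$, so it lies in $\bar\Sigma$. Apply Hoffman's inequality to the finitely many possible $S$.

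Let $F$ be analytic. With componentwise squares, put $f(u,v):=\|F(u^2)-v^2\|^2+\sum_ju_j^2v_j^2$. Every zero $(u,v)$ of $f$ has $u^2\in\Sigma$, and $\bar x$ provides one. At $u=\sqrt x$, $v=\sqrt{\max\{F(x),0\}}$ we have $f(u,v)=O(R(x))$. Apply Łojasiewicz's inequality, noting that squaring is Lipschitz on bounded sets. ∎

**Lemma 2** *Let $A$ be positive semidefinite, and let $P$ be the orthogonal projection onto its null space. Then $PA=0$, and there is $\mu>0$ such that*

$$|z^Tv|\le\|z\|\,\|Pv\|+\mu\|Az\|\,\|v\|\qquad\forall z,v. \tag{4}$$

**Proof.** If $Ad=0$, then $d^T(A+A^T)d=0$, so $(A+A^T)d=0$ and $A^Td=0$. Hence $A^TP=0$, that is, $PA=0$. For (4), write $z=Pz+A^+Az$, where $A^+$ is the Moore–Penrose inverse. ∎

We now state the main result, with its parts labeled as in [11, Proposition 3].

**Proposition 1** *Let $F$ be continuous and let $G$ satisfy (3). Let $\Upsilon$ be a sequence of positive scalars tending to zero, and suppose that $x^\epsilon$ satisfies (2) for $\epsilon\in\Upsilon$ and converges to $\bar x$. Then $\bar x\in\Sigma$. Let $\bar\Sigma$ be the path-connected component of $\Sigma$ containing $\bar x$, and put*

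$$J:=\{j:G_j(\bar x_j)>-\infty\},\qquad \bar J:=\{j:G_j(y_j)>-\infty\text{ for some }y\in\bar\Sigma\},$$

$$\Upsilon_I:=\{\epsilon\in\Upsilon:F(x^\epsilon)_I+\epsilon G(x^\epsilon)_I=0,\ x^\epsilon_{J\setminus I}=0\}\qquad(I\subset J).$$

*Then the following hold.*

**(a).** *Let $J\subset H\subset\bar J$. Suppose that $x_H\mapsto F(x_H,0)_H$ is pseudo-monotone on $\Re_+^{|H|}$, and that $\Sigma_H:=\{y_H:(y_H,0)\in\bar\Sigma\}$ is convex and has an element with $G_j(y_j)>-\infty$ for all $j\in H$. Put $e^\epsilon:=F(x^\epsilon)_H-F(x^\epsilon_H,0)_H$. Along a subsequence of $\Upsilon$, let $\|e^\epsilon\|/\epsilon\to\zeta\in[0,\infty]$, and let $p$ be any cluster point of $e^\epsilon/\|e^\epsilon\|$. If $\zeta=\infty$, then $\bar x_H\in\mathrm{VI}(\Sigma_H,p)$. If $\zeta<\infty$, then $H=J$ and $\bar x_H\in\mathrm{VI}(\Sigma_H,\zeta p+G_H)$, where $\zeta p:=0$ if $\zeta=0$.*

**(b).** *If $F$ is analytic, there are $\tau,\gamma>0$, with $\gamma=1$ for affine $F$, such that*

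$$\mathrm{dist}(x^\epsilon,\Sigma)\le\tau\big(\epsilon\|G(x^\epsilon)_J\|+\|x^\epsilon_{J^c}\|\big)^\gamma\qquad\forall\epsilon\in\Upsilon. \tag{5}$$

**(c1).** *If $F$ is pseudo-monotone on $\Re^n_+$ and $\lim_{t\downarrow0}tG_j(t)=0$ for $j\in\bar J^c$, then $\bar J=J$ and $\bar x\in\mathrm{VI}(\Sigma,G)$. If $F$ is also analytic, there are $\tau,\gamma>0$, with $\gamma=1$ for affine $F$, such that for all $\epsilon\in\Upsilon$,*

$$(G(x^\epsilon)-G(\bar x))_J^T(x^\epsilon-\bar x)_J\le\tau\big(\epsilon\|G(x^\epsilon)_J\|+\|x^\epsilon_{J^c}\|\big)^\gamma-G(x^\epsilon)_{J^c}^Tx^\epsilon_{J^c}. \tag{6}$$

**(c2).** *Let $F$ be affine. We have $\bar J=J$ and $\bar x\in\mathrm{VI}(\bar\Sigma,G)$, provided that some $H\subset N$ satisfies both*

$$M_{HH^c}=M_{HH}C,\quad M_{HH}=M_{HH}^TD\qquad\text{for some matrices }C,D, \tag{7}$$

$$y_{H^c}=0,\quad F(y)_H=F(\bar x)_H\qquad\forall y\in\bar\Sigma. \tag{8}$$

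*Independently of (7) and (8), suppose that $\Upsilon_I$ is infinite, $M_{II}$ is positive semidefinite, and $M_{IJ^c}=M_{II}W$ for some matrix $W$. Then there is $\tau_I>0$ such that, for all $\epsilon\in\Upsilon_I$,*

$$(G(x^\epsilon)-G(\bar x))_J^T(x^\epsilon-\bar x)_J\le\tau_I\big(\epsilon\|G(x^\epsilon)_J\|+\|x^\epsilon_{J^c}\|\big)-G(x^\epsilon)_I^TWx^\epsilon_{J^c}. \tag{9}$$

**(c3).** *Let $F$ be affine and let $G_j$ be strictly increasing for $j\in J^c$. Put $K:=\{j\in J^c:F(\bar x)_j>0\}$ and $L:=J^c\setminus K$. Let $h_j(\epsilon)$ be the unique $\eta>0$ with $G_j(\eta)=-\eta/\epsilon$. There are $\rho,\tau>0$ such that, for all sufficiently small $\epsilon\in\Upsilon$,*

$$x_j^\epsilon\le G_j^{-1}(-\rho/\epsilon)\ \ \forall j\in K,\qquad \|x^\epsilon_{L\setminus\bar J}\|\le\mathrm{dist}(x^\epsilon,\bar\Sigma)\le\tau\Big(\|x^\epsilon_K\|+\sum_{j\in L}h_j(\epsilon)+\epsilon\Big). \tag{10}$$

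*If $M=-M^T$, the terms $h_j(\epsilon)$ can be omitted.*

**(c4).** *Let $F$ be affine with $M_{\bar J\bar J}$ positive semidefinite. For $j\in J^c$, let $G_j$ be strictly increasing with $\limsup_{t\downarrow0}tG_j(t)<0$. Then $\Upsilon$ is a finite union of subsequences $\tilde\Upsilon$, each having constants $\rho,\tau>0$, a set $I\subset J$, and properly nested sets $\bar J=H_1\supset\dots\supset H_r=J$ with the following properties. Put*

$$E_l:=I\cup(H_l\setminus J),\qquad b_l^\epsilon:=M_{E_lH_l^c}\,x^\epsilon_{H_l^c},$$

*and let $P_l$ be the orthogonal projection onto the null space of $M_{E_lE_l}$. For each $l<r$, one of the following holds for all $j\in H_l\setminus H_{l+1}$ and all sufficiently small $\epsilon\in\tilde\Upsilon$:*

$$\begin{array}{lll}
\text{(i)}& x_j^\epsilon\le G_j^{-1}(-\rho/\lambda_l^\epsilon), & \lambda_l^\epsilon:=\epsilon/\|P_lb_l^\epsilon\|;\\[2pt]
\text{(ii)}& x_j^\epsilon\le\tau\lambda_l^\epsilon, & \lambda_l^\epsilon:=\|b_l^\epsilon\|;\\[2pt]
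\text{(iii)}& x_j^\epsilon\le G_j^{-1}(-\rho/\lambda_l^\epsilon), & \lambda_l^\epsilon:=\epsilon/(\|b_l^\epsilon\|+\sqrt\epsilon).
\end{array}$$

*These $\lambda_l^\epsilon$, as well as*

$$\lambda_r^\epsilon:=\epsilon+\|b_r^\epsilon\|+\|P_r(b_r^\epsilon/\epsilon+G(\bar x)_I)\|,$$

*are positive and tend to zero along $\tilde\Upsilon$. Suppose in addition that there are $\kappa,\sigma>0$ such that, for $u\ge0$ near $\bar x$,*

$$\|(G(u)-G(\bar x))_J\|\le\kappa\|(u-\bar x)_J\|,\qquad (G(u)-G(\bar x))_J^T(u-\bar x)_J\ge\sigma\|(u-\bar x)_J\|^2. \tag{11}$$

*Then there is $\tau'>0$, independent of $\kappa$ and $\sigma$, such that for all sufficiently small $\epsilon\in\tilde\Upsilon$,*

$$\|(x^\epsilon-\bar x)_J\|\le\tau'\,\frac{\kappa+1}{\sigma}\,\lambda_r^\epsilon. \tag{12}$$

**Proof.** Write $x$ for $x^\epsilon$. For $j\in J$, $G_j(x_j)$ tends to the finite value $G_j(\bar x_j)$. For $j\in J^c$, we have $\bar x_j=0<x_j$ and $G_j(x_j)\to-\infty$, and $F(x)_j=-\epsilon G_j(x_j)>0$ for small $\epsilon$. Passing to the limit in (2) gives $\bar x\in\Sigma$.

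We record two facts for later use. Points of $\bar\Sigma$ vanish outside $\bar J$, while each coordinate in $\bar J\setminus J$ is positive at some point of $\bar\Sigma$. Also, the sets $\Upsilon_I$ cover $\Upsilon$, and if $\Upsilon_I$ is infinite then $F(\bar x)_I=0$ and $\bar x_{J\setminus I}=0$.

**(a).** Let $y_H\in\Sigma_H$. Since $(y_H,0)\in\Sigma$, pseudo-monotonicity gives $F(x_H,0)_H^T(x-y)_H\ge0$. By (2), $(F(x)+\epsilon G(x))_H^T(y-x)_H\ge0$. Adding these yields

$$(e^\epsilon)^T(y-x)_H+\epsilon\,\phi_H(y)\ge0,\qquad\text{where }\phi_H(y):=G(x)_H^T(y-x)_H. \tag{13}$$

If $y_j>0$ for all $j\in H\setminus J$, then

$$\phi_H(y)\to G(\bar x)_J^T(y-\bar x)_J\ \text{ if }H=J,\qquad \phi_H(y)\to-\infty\ \text{ if }H\ne J. \tag{14}$$

Such points $y_H$ exist by hypothesis, and they are dense in $\Sigma_H$ by convexity. Pass to a subsequence realizing $p$. If $\zeta=\infty$, divide (13) by $\|e^\epsilon\|$. As $\phi_H(y)$ is bounded above, we get $p^T(y-\bar x)_H\ge0$ on a dense subset of $\Sigma_H$, hence on $\Sigma_H$. If $\zeta<\infty$, divide (13) by $\epsilon$. Then (14) forces $H=J$ and gives $(\zeta p+G(\bar x)_H)^T(y-\bar x)_H\ge0$ on $\Sigma_H$.

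**(b).** By (2), $\min\{x,F(x)+\epsilon G(x)\}=0$. Hence, for small $\epsilon$,

$$|\min\{x_j,F(x)_j\}|\le\epsilon|G_j(x_j)|\quad(j\in J),\qquad 0<\min\{x_j,F(x)_j\}\le x_j\quad(j\in J^c). \tag{15}$$

Lemma 1 gives (5) for small $\epsilon$. Enlarging $\tau$ covers the finitely many other $\epsilon$. Indeed, the right side of (5) vanishes only if $J=N$ and $G(x)=0$, and then $x\in\Sigma$.

**(c1).** Here $\Sigma=\bar\Sigma$ is convex. The derivation of (13) with $H=N$ gives

$$G(x)^T(y-x)\ge0\qquad\forall y\in\Sigma. \tag{16}$$

Thus $\phi_{\bar J}(y)\ge G(x)_{\bar J^c}^Tx_{\bar J^c}\to0$. By convexity, some $y\in\Sigma$ is positive on all of $\bar J\setminus J$. So (14) gives first $\bar J=J$, and then $\bar x\in\mathrm{VI}(\Sigma,G)$. If $y$ is a point of $\Sigma$ nearest to $x$, it follows that

$$-G(\bar x)_J^T(x-\bar x)_J\le G(\bar x)_J^T(y-x)_J\le\|G(\bar x)_J\|\,\mathrm{dist}(x,\Sigma).$$

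Also, (16) at $\bar x$ reads $G(x)_J^T(x-\bar x)_J\le-G(x)_{J^c}^Tx_{J^c}$. Adding the two and using (5) gives (6).

**(c2).** Let $y\in\bar\Sigma$ and $d:=y-\bar x$. By (8), $d_{H^c}=0$ and $M_{HH}d_H=0$. Then (7) gives $M^Td=0$, so $F(u)^Td$ does not depend on $u$. It is nonnegative at $u=\bar x$ and nonpositive at $u=y$, so it is zero. For small $\epsilon$, the vector $w:=F(x)+\epsilon G(x)\ge0$ vanishes wherever $\bar x$ is positive. Therefore

$$0\le w^Ty/\epsilon=w^Td/\epsilon=G(x)_J^Td_J+G(x)_{J^c}^Ty_{J^c}.$$

Letting $\epsilon\to0$ gives $y_{J^c}=0$ and $G(\bar x)_J^Td_J\ge0$. This proves the first assertion.

For the second, put $A:=M_{II}$, $z:=(x-\bar x)_I+Wx_{J^c}$, $v:=G(x)_I$ and $\bar v:=G(\bar x)_I$. On $\Upsilon_I$ we have $Az=-\epsilon v$. Hence $z^Tv\le0$ and, by Lemma 2, $Pv=0$. In the limit $P\bar v=0$, so (4) gives $|z^T\bar v|\le\mu\epsilon\|v\|\|\bar v\|$. The left side of (9) equals

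$$(v-\bar v)^T(z-Wx_{J^c})\le\mu\epsilon\|v\|\|\bar v\|+\bar v^TWx_{J^c}-v^TWx_{J^c},$$

and (9) follows.

**(c3).** Choose $\rho>0$ with $\rho<F(\bar x)_j$ for all $j\in K$. For small $\epsilon$ and $j\in K$, we have $-\epsilon G_j(x_j)=F(x)_j\ge\rho$. This is the first bound in (10), obtained as in [11, Note 6].

If $j\in L$ and $x_j>h_j(\epsilon)$, then

$$F(x)_j=-\epsilon G_j(x_j)<-\epsilon G_j(h_j(\epsilon))=h_j(\epsilon).$$

So $\min\{x_j,F(x)_j\}\le h_j(\epsilon)$ for all $j\in L$. With (15), this gives $R(x)=O(\|x_K\|+\sum_{j\in L}h_j(\epsilon)+\epsilon)$. Lemma 1 and the inequality $\|x_{\bar J^c}\|\le\mathrm{dist}(x,\bar\Sigma)$ now give (10).

If $M=-M^T$, then $y^TF(y)=y^TF(\bar x)+\bar x^TF(y)$ for all $y$. This gives the familiar polyhedral description (cf. [3, Section 3.1])

$$\Sigma=\bar\Sigma=\{y\ge0:\ F(y)\ge0,\ y^TF(\bar x)+\bar x^TF(y)\le0\}.$$

For small $\epsilon$, (2) gives $\min\{F(x),0\}=O(\epsilon)$ and $\bar x^TF(x)=-\epsilon\bar x_J^TG(x)_J=O(\epsilon)$. It also gives $x_j=0$ whenever $j\in J$ and $F(\bar x)_j>0$, so $x^TF(\bar x)=O(\|x_K\|)$. By Hoffman's inequality, $\mathrm{dist}(x,\bar\Sigma)=O(\|x_K\|+\epsilon)$.

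**(c4).** For $y\in\bar\Sigma$, the vector $y-\bar x$ vanishes outside $\bar J$. Hence

$$0\le(y-\bar x)^TM(y-\bar x)=-y^TF(\bar x)-\bar x^TF(y).$$

So $y^TF(\bar x)=0$, and consequently $F(\bar x)_{\bar J\setminus J}=0$. Fix $c>0$ with $-x_jG_j(x_j)\ge c$ for all $j\in J^c$ and all small $\epsilon$.

For each $\epsilon$, choose $I$ with $\epsilon\in\Upsilon_I$. List $\bar J\setminus J$ as $j_1,\dots,j_{r-1}$ in nondecreasing order of $G_j(x_j)$, and put $H_l:=J\cup\{j_l,\dots,j_{r-1}\}$. There are finitely many choices of $I$ and the list. Fix one that occurs infinitely often.

Fix $l$ and drop it from the notation. Put $A:=M_{EE}$, $z:=(x-\bar x)_E$ and $v:=G(x)_E$. We have $F(\bar x)_E=0$ and $F(x)_E=-\epsilon v$, while $(x-\bar x)_{J\setminus I}=0$ and $\bar x_{H^c}=0$. Subtracting and using $PA=0$, we obtain

$$Az+b=-\epsilon v,\qquad Pv=-Pb/\epsilon. \tag{17}$$

Note that $z\to0$ and $b\to0$.

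First let $l<r$, and put $j:=j_l$ and $g:=-G_j(x_j)$. Since $v_I$ is bounded and $g\to\infty$, for small $\epsilon$ we have $g=\|v\|_\infty$ and $|z_I^Tv_I|\le c/4$. Every index in $H\setminus J$ contributes a positive term to $-z^Tv$, so $x_jg-c/4\le-z^Tv$. By (4) and (17),

$$x_jg\le c/4+\|z\|\,\|Pb\|/\epsilon+n\mu(\|b\|+\epsilon g)\,g. \tag{18}$$

Suppose that $\|z\|\|Pb\|/\epsilon>c/4$. Then $\lambda:=\epsilon/\|Pb\|<4\|z\|/c\to0$, and $1/\lambda=\|Pv\|\le\sqrt n\,g$. This is (i).

Otherwise, since $c\le x_jg$, (18) gives $x_j\le2n\mu(\|b\|+\epsilon g)$. There are two possibilities.

* If $\epsilon g\le\|b\|$, then $0<x_j\le4n\mu\|b\|$. This is (ii).
* If $\epsilon g>\|b\|$, then $c\le x_jg\le4n\mu\epsilon g^2$. Hence $\|b\|+\sqrt\epsilon\le(1+\sqrt{4n\mu/c})\,\epsilon g$. This is (iii), with $\lambda\le\sqrt\epsilon$.

Sorting $\epsilon$ further by the alternative that occurs at each $l$ still leaves finitely many classes. The infinite classes are the subsequences $\tilde\Upsilon$. The finitely many remaining $\epsilon$ can be attached to any one of them (with, say, all $\lambda_l^\epsilon:=\epsilon$), which affects no assertion about small $\epsilon$.

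Finally let $l=r$, so that $E=I$ and $\|z\|=\|(x-\bar x)_J\|$. Put $\bar v:=G(\bar x)_I$. By (17), $P(b/\epsilon+\bar v)=P(\bar v-v)\to0$, so $\lambda_r^\epsilon\to0$. Under (11), inequality (4) gives, for small $\epsilon$,

$$\sigma\|z\|^2\le z^T(v-\bar v)\le\|z\|\,\|P(b/\epsilon+\bar v)\|+\mu(\|b\|+\epsilon\|v\|)\,\kappa\|z\|.$$

This yields (12) with $\tau':=1+\mu(1+\|\bar v\|)$. ∎

**Note 1.** In [11], the first assertion of (c2) is stated for convex $\bar\Sigma$ under (7) with $H=\bar J$, and without (8). The argument there begins by claiming that $F(y)_{\bar J}=0$ on $\bar\Sigma$. That claim implies (8), but it can fail when some $G_j(0)$ is finite. Example 1 shows that the assertion can then fail too.

To see what convexity does give, let $B:=\{j:y_j>0\text{ for some }y\in\bar\Sigma\}$, and let $\bar\Sigma$ be convex. Take $y\in\bar\Sigma$, $j\in B$, and $y'\in\bar\Sigma$ with $y'_j>0$. Complementarity at $(y+y')/2$ gives $F(y)_j=0$. Thus (8) holds with $H=B$. The original assertion is therefore correct whenever $B=\bar J$, in particular when every $G_j(0)=-\infty$. It is also correct for all $G$ satisfying (3) when (7) holds for every $H$, as it does for the classes of matrices listed in [11, Note 5].

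**Note 2.** The other assertions of [11, Proposition 3] are contained in Proposition 1. In (c3), [11] assumes that $\bar\Sigma$ is convex and lets $K$ depend on $\epsilon$. Neither is needed when $x^\epsilon$ converges. In (c4), [11] allows countably many subsequences and has the larger factor $\kappa/\sigma+1+1/\sigma$ in (12). It also prints the second condition in (11) with exponent $1$, which implies our condition near $\bar x$.

Each of our $\lambda_l^\epsilon$ is, on $\tilde\Upsilon$, a fixed function of $\epsilon$ and $M_{NH_l^c}x^\epsilon_{H_l^c}$, as [11] requires. There, the rates are read off from the scales in an expansion of that vector. Along such an expansion, each of $\|b_l^\epsilon\|$ and $\|P_lb_l^\epsilon\|$ either vanishes or has the order of one scale. This is why the expansion can be dispensed with.

**Note 3.** Lemma 1 also gives the companion result [11, Proposition 2]. There $\epsilon G$ is replaced by mappings $G^\epsilon$ with $G^\epsilon(x^\epsilon)/\epsilon\to\bar g\in\Re^n$. Then $R(x^\epsilon)\le\|G^\epsilon(x^\epsilon)\|$, which bounds $\mathrm{dist}(x^\epsilon,\Sigma)$ for analytic $F$. For pseudo-monotone $F$, (16) holds with $G^\epsilon$ in place of $G$. It gives $\bar x\in\mathrm{VI}(\Sigma,\bar g)$ and, for each $x^*\in\mathrm{VI}(\Sigma,\bar g)$,

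$$(G^\epsilon(x^\epsilon)/\epsilon-\bar g)^T(x^\epsilon-x^*)\le\bar g^T(x^*-x^\epsilon)\le\|\bar g\|\,\mathrm{dist}(x^\epsilon,\Sigma).$$

**Example 1.** We show that (8) cannot be replaced by convexity of $\bar\Sigma$. Let

$$F(x)=Mx,\qquad M=\begin{bmatrix}0&1&0\\-1&1&2\\-1&2&1\end{bmatrix},\qquad G(x)=\begin{bmatrix}-1/x_1\\x_2\\x_3\end{bmatrix}.$$

A solution of (1) with $x_1=0$ must be zero. A solution with $x_1>0$ has $x_2=0$, and then $x_3=x_1$. So $\Sigma=\{(t,0,t):t\ge0\}$ is convex, and $\bar J=N$. Since $\det M=-1$, (7) holds with $H=\bar J$.

For $0<\epsilon\le1$, put $s:=\sqrt{\epsilon/(1+\epsilon)}$ and $x^\epsilon:=((1+\epsilon)s,\,s,\,0)$. Then

$$F(x^\epsilon)+\epsilon G(x^\epsilon)=(0,\,0,\,(1-\epsilon)s),$$

so (2) holds and $x^\epsilon\to\bar x=0$. However, $J=\{2,3\}\ne\bar J$, and $G(\bar x)^T(y-\bar x)=-\infty$ at $y=(1,0,1)\in\Sigma$. Both conclusions of the first assertion of [11, Proposition 3(c2)] fail.

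**Example 2.** We evaluate the rates in (c4) on [11, Example 1(iii)], where $\beta>1$ and

$$M=\begin{bmatrix}1&1&2\\1&1&1\\0&1&1\end{bmatrix},\qquad q=\begin{bmatrix}-1\\-1\\0\end{bmatrix},\qquad G(x)=\begin{bmatrix}-1/x_1\\-1/x_2\\-1/x_3^\beta\end{bmatrix}.$$

As computed there, $\bar x=(0,1,0)$, $\bar J=\{1,2\}$, $J=\{2\}$, $x_3^\epsilon\sim\epsilon^{1/\beta}$ and $x_1^\epsilon\sim\epsilon^{1-1/\beta}$.

For $l=1$, we have $b_1^\epsilon=(2,1)x_3^\epsilon$ and $\|P_1b_1^\epsilon\|=x_3^\epsilon/\sqrt2$. Alternative (i) holds, with $\lambda_1^\epsilon=\sqrt2\,\epsilon/x_3^\epsilon\sim\sqrt2\,x_1^\epsilon$. For $l=2$, we have $P_2=0$ and $\lambda_2^\epsilon=\epsilon+x_1^\epsilon+x_3^\epsilon$, while $1-x_2^\epsilon=x_1^\epsilon+x_3^\epsilon-\epsilon/x_2^\epsilon\sim\lambda_2^\epsilon$. Both bounds therefore have the exact order.

## 3 Summary and Open Questions

We have reproved Tseng's main result, with one necessary correction, from the natural residual bound and the projection inequality (4). The nested estimates of part (c4) come from sorting the barrier values and applying (4) once at each level. Two questions arise from this argument.

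**Q1.** For non-affine monotone $F$, equation (17) acquires a Taylor remainder. When can the remainder be controlled well enough to give an analogue of (c4)? This would address [11, Q2].

**Q2.** For which $M$ and $G$ does a single ordering, with a single alternative among (i)–(iii) at each level, serve for all small $\epsilon$?

## References

[1] Auslender, A., *Optimisation: Méthodes Numériques*, Masson, Paris, 1976.

[2] Cominetti, R. and San Martín, J., Asymptotic Analysis of the Exponential Penalty Trajectory in Linear Programming, *Mathematical Programming*, Vol. 67, pp. 169–187, 1994.

[3] Cottle, R. W., Pang, J.-S., and Stone, R. E., *The Linear Complementarity Problem*, Academic Press, 1992.

[4] Hoffman, A. J., On Approximate Solutions of Systems of Linear Inequalities, *Journal of Research of the National Bureau of Standards*, Vol. 49, pp. 263–265, 1952.

[5] Łojasiewicz, S., Sur le Problème de la Division, *Studia Mathematica*, Vol. 18, pp. 87–136, 1959.

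[6] Luo, Z.-Q. and Pang, J.-S., Error Bounds for Analytic Systems and Their Applications, *Mathematical Programming*, Vol. 67, pp. 1–28, 1994.

[7] Luo, Z.-Q. and Tseng, P., Error Bound and Convergence Analysis of Matrix Splitting Algorithms for the Affine Variational Inequality Problem, *SIAM Journal on Optimization*, Vol. 2, pp. 43–54, 1992.

[8] McLinden, L., The Complementarity Problem for Maximal Monotone Multifunctions, in *Variational Inequalities and Complementarity Problems*, edited by R. W. Cottle, F. Giannessi, and J.-L. Lions, pp. 251–270, Wiley, New York, 1980.

[9] Robinson, S. M., Some Continuity Properties of Polyhedral Multifunctions, *Mathematical Programming Study*, Vol. 14, pp. 206–214, 1981.

[10] Tseng, P., Convergence and Error Bound for Perturbation of Linear Programs, Report, Department of Mathematics, University of Washington, Seattle, June 1997; revised May 1998.

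[11] Tseng, P., Error Bounds for Regularized Complementarity Problems, Report, July 1998; revised September 1998. Available at https://www.mit.edu/~dimitrib/PTseng/papers/lcperb.pdf. All our references are to this version.
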